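\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\title{A Cube-Root Law for Steady Momentum in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider minimizing the sum of a convex function and a smooth function with curvature between $-l$ and $L$, where $0\le l\le L$, from a point with optimality gap at most $\Delta$. For small $\eps$, multi-loop methods find an $\eps$-stationary point with $\CO(\sqrt{Ll}\,\Delta/\eps^2)$ gradients, while the usual guarantee for simple restart-free methods is $\CO(L\Delta/\eps^2)$. We show that steady momentum closes exactly two thirds of this gap in the exponent of $l/L$. The accelerated proximal gradient method, with a nondecreasing momentum schedule that depends on $L$ and $l$, needs $\CO\big(1+(L\Delta/\eps^2)^{2/3}+L^{2/3}l^{1/3}\Delta/\eps^2\big)$ iterations. In high dimension we prove a matching lower bound for all deterministic methods whose weights on past gradients are nonnegative and, at each lag, never drop by more than a constant factor. The weights may be adaptive, and the output may be any point in the span of the gradients. As $\eps\to0$, the same barrier holds for fixed, absolutely summable, time-invariant weights of arbitrary sign. Finally, we show that winding the momentum down and restarting removes the barrier. This gives a single-loop parameter-free method for composite problems with leading term $\sqrt{Ll}\,\Delta/\eps^2$.
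\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\begin{align}\label{problem}
\min_{x\in\BR^n}F(x):=f(x)+h(x),
\end{align}
where $h$ is proper, closed and convex, and $f$ is differentiable with upper curvature $L>0$ and lower curvature $l\in[0,L]$:
\begin{align}\label{curv}
-\frac l2\|x-y\|^2\le f(x)-f(y)-\la\nabla f(y),x-y\ra\le\frac L2\|x-y\|^2,\quad\forall x,y\in\BR^n.
\end{align}
Given $x_0$ with $F(x_0)-\inf F\le\Delta$, we look for an \emph{$\eps$-stationary point}, that is, a point $x$ with $\dist(0,\nabla f(x)+\partial h(x))\le\eps$. The standard tool is the proximal gradient iteration with momentum \cite{Nes83,BT},
\begin{align}\label{apg}
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=\prox_{\lambda h}\big(y_k-\lambda\nabla f(y_k)\big),\qquad x_{-1}=x_0.
\end{align}
With $\beta_k=0$ and $\lambda=1/L$ it needs $\CO(L\Delta/\eps^2)$ iterations. When $l\ll L$, the best possible coefficient of $\Delta/\eps^2$ is much smaller, namely $\sqrt{Ll}$. The known methods that attain it solve a sequence of strongly convex subproblems in inner loops.

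Ye, Ma, Yang and Zhou \cite{YMYZ}, taking up a question of Lan, Ouyang and Zhang \cite{LOZ}, sought a much simpler method. Their AdaPGNC has one loop, uses neither line-search nor restart, and sets its step size from observed upper and lower curvatures. Its complexity has the optimal exponent of $\eps$, but the proved bound does not improve as $l/L\to0$. This leaves a basic question. Can a method that never restarts profit from a small lower curvature, and can it reach $\sqrt{Ll}$? For two broad classes of such methods we show that the best coefficient is $L^{2/3}l^{1/3}$, which lies strictly between $L$ and $\sqrt{Ll}$.

\subsection{Existing methods and lower bounds}

Inexact proximal point schemes reach $\sqrt{Ll}\,\Delta/\eps^2$ up to logarithmic factors \cite{CDHS18,KMM}. Kong's PF.APD \cite{Kong} is a parameter-free method of this type for \eqref{problem}. For $h\equiv0$, NASCAR \cite{LOZ} is parameter-free and has no logarithm in the leading term. Both use nested loops and line-search. The orders $\sqrt{Ll}\,\Delta/\eps^2$ and $\sqrt{L\Delta}/\eps$ cannot be improved by linear-span first-order methods \cite{ZG,CDHS21}.

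Less is known for \eqref{apg} and its relatives. Wen, Chen and Pong \cite{WCP} analyze \eqref{apg} under the condition $\sup_k\beta_k<\sqrt{L/(L+l)}$. The bounds of Ghadimi and Lan \cite{GL} and of Liang, Monteiro and Sim \cite{LMS} improve with small nonconvexity, but they involve a bound on the iterates or on the domain. The line-search-free methods in \cite{YMYZ,YI} have guarantees in terms of $\Delta$ that do not improve with $l$. We know of no earlier bound for \eqref{apg} with constant or nondecreasing momentum, under \eqref{curv} alone, whose coefficient of $\Delta/\eps^2$ is $o(L)$ as $l/L\to0$.

If the Hessian is Lipschitz and $h\equiv0$, restarted momentum has complexity $\CO(\eps^{-7/4})$; see, e.g., \cite{MT}. Recent papers remove the restarts in that setting \cite{Her,US}, which might suggest that they are only a convenience of the analysis. For convex problems, the methods OGM-G \cite{KF} and FISTA-G \cite{LPR} make the gradient small by decreasing the momentum over a horizon fixed in advance. Lower bounds for convex methods with predetermined coefficients appear in \cite{AS,MC}.

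\subsection{Summary of contributions}

Call a method \emph{$A$-steady} if each displacement is a nonnegative combination of past negative gradients, and the weight at any given lag never falls below $1/A$ times an earlier value (Definition~\ref{def:steady}). Heavy-ball and Nesterov iterations with a fixed step size and nondecreasing nonnegative momentum are $1$-steady. Our results are as follows; see also Table~\ref{tab}.

\begin{enumerate}
\item[(a)] \emph{Steady momentum accelerates.} With $\lambda=1/(2L)$ and $1-\beta_k=\max\{(k+1)^{-1/2},(l/L)^{1/3}\}$, iteration \eqref{apg} finds an $\eps$-stationary point of \eqref{problem} in $\CO(1+\mathcal N)$ iterations (Theorem~\ref{thm:steady}), where
\begin{align}\label{rate}
\mathcal N:=\Big(\frac{L\Delta}{\eps^2}\Big)^{2/3}+\frac{L^{2/3}l^{1/3}\Delta}{\eps^2}.
\end{align}
No bound on the domain and no second-order smoothness is assumed.

\item[(b)] \emph{Both terms are sharp.} In high dimension, every deterministic $A$-steady method needs $\Omega(\mathcal N/A)$ gradients once $L\Delta/\eps^2\ge512A$, already for $h\equiv0$ (Theorem~\ref{thm:lower}). The method may know all parameters, adapt its weights to all past observations, and return any linear combination of its gradients. The bound $\Omega(L^{2/3}l^{1/3}\Delta/\eps^2)$ also holds, as $\eps\to0$, for fixed absolutely summable time-invariant weights of any sign (Theorem~\ref{thm:lti}).

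\item[(c)] \emph{For sums of squared gradients, the cube root is optimal without steadiness.} Analyses in the style of \cite{YMYZ} bound the sum of the squared gradient norms. For every deterministic linear-span method and every $K$, the worst-case sum over the queries from index $K$ on is $\Omega(L^{2/3}l^{1/3}\Delta)$ (Theorem~\ref{thm:sum}). The method in (a) attains this order for $K\ge(L/l)^{2/3}$.

\item[(d)] \emph{Braking removes the barrier.} A single-loop version of \eqref{apg} that repeatedly winds its momentum down and restarts needs $\CO(\sqrt{Ll}\,\Delta/\eps^2+\sqrt{L\Delta}/\eps+1+\log(\lambda_0L))$ iterations from any initial step size $\lambda_0\ge1/L$ (Theorem~\ref{thm:brake}). It is given none of $L$, $l$, $\Delta$, $\eps$.
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.3}
\caption{Order of the coefficient of $\Delta/\eps^2$ for small $\eps$, with suitable initial step sizes.}\label{tab}
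\begin{tabular}{|l|c|c|c|c|}
\hline
Method & General $h$ & Parameter-free & Structure & Coefficient\\\hline
AdaPGNC \cite{YMYZ} & yes & yes & one loop, no momentum & $L$\\\hline
PF.APD \cite{Kong} & yes & yes & nested loops & $\sqrt{Ll}$, up to logs\\\hline
NASCAR \cite{LOZ} & no & yes & nested loops & $\sqrt{Ll}$\\\hline
\textbf{Algorithm \ref{alg:steady}} & yes & no & one loop, steady & $L^{2/3}l^{1/3}$\\\hline
\textbf{Lower bound} & -- & -- & any $A$-steady method & $L^{2/3}l^{1/3}/A$\\\hline
\textbf{Algorithm \ref{alg:brake}} & yes & yes & one loop, restarts & $\sqrt{Ll}$\\\hline
\end{tabular}
\end{table}

\subsection{Notation and organization}

Norms are Euclidean, $[u]_+=\max\{u,0\}$, and $c/0=+\infty$ for $c>0$. We write $\partial F=\nabla f+\partial h$ and $\prox_{\lambda h}(x)=\arg\min_u\{h(u)+\|u-x\|^2/(2\lambda)\}$. A function satisfying \eqref{curv} is said to have curvature in $[-l,L]$. Section~\ref{sec:alg} states the two algorithms and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

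\section{The proposed algorithms}\label{sec:alg}

The following assumption is in force in this section and the next.

\begin{assumption}\label{ass}
(i) $h:\BR^n\to(-\infty,\infty]$ is proper, closed and convex. (ii) $f$ satisfies \eqref{curv} with $0\le l\le L$; in particular, $\nabla f$ is $L$-Lipschitz. (iii) $F(x_0)-F_*\le\Delta<\infty$, where $F_*:=\inf F$.
\end{assumption}

Let $\CG_k:=(y_k-x_{k+1})/\lambda$ be the gradient mapping in \eqref{apg}. The optimality condition of the proximal step gives
\begin{align}\label{residual}
\CG_k+\nabla f(x_{k+1})-\nabla f(y_k)\in\partial F(x_{k+1}),\quad\text{so}\quad\dist(0,\partial F(x_{k+1}))\le(1+\lambda L)\|\CG_k\|.
\end{align}

\begin{algorithm}[ht]
\caption{Proximal gradient method with steady momentum}\label{alg:steady}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\dom h$, $L$, $l$. Set $x_{-1}=x_0$ and $\lambda=1/(2L)$.
\FOR{$k=0,1,2,\dots$}
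\STATE $\gamma_k=\max\{(k+1)^{-1/2},(l/L)^{1/3}\}$, \quad $\beta_k=1-\gamma_k$
\STATE $y_k=x_k+\beta_k(x_k-x_{k-1})$, \quad $x_{k+1}=\prox_{\lambda h}(y_k-\lambda\nabla f(y_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The cube root has an informal explanation, which the proofs do not use. With momentum $1-\gamma$, the iterates descend a slope of size $\sigma$ at speed about $\sigma/(L\gamma)$. Each unit of descent then adds about $L\gamma$ to $\sum_k\|\CG_k\|^2$. If they run into a wall of curvature $L$ at this speed, they see a gradient of size $\sigma/\gamma$. Negative curvature can rebuild the slope within a descent of $\sigma^2/l$, so such collisions add about $l/\gamma^2$ per unit of descent. The two contributions balance at $\gamma=(l/L)^{1/3}$.

To do better, a method should travel fast and then slow down. Algorithm~\ref{alg:brake} does so in \emph{cycles}. A cycle of \emph{amplitude} $T$ starts at rest from a point $z$ and lowers its momentum gradually, in the manner of OGM-G and FISTA-G \cite{KF,LPR}. The step size is monitored through the inequality
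\begin{align}\label{test}
f(x^+)\le f(y)+\la\nabla f(y),x^+-y\ra+\frac1{4\lambda}\|x^+-y\|^2,
\end{align}
which always holds when $\lambda\le1/(2L)$.

\begin{algorithm}[ht]
\caption{Parameter-free proximal gradient method with braking}\label{alg:brake}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\dom h$, $\lambda_0>0$. Set $z=x=x^-=x_0$, $\lambda=\lambda_0$, $t=T=4$.
\FOR{$k=0,1,2,\dots$}
\STATE $t^+=\frac12+\sqrt{(t-1)^2-\frac34}$, \quad $y=x+\frac{t^+-1}{t}(x-x^-)$
\STATE $x^+=\prox_{\lambda h}(y-\lambda\nabla f(y))$, \quad $\CG=(y-x^+)/\lambda$
\IF{\eqref{test} fails, or both $t^+<3$ and $\|\nabla f(x^+)-\nabla f(y)\|>\|\CG\|$}
\STATE $\lambda\leftarrow\lambda/2$, \quad $T\leftarrow4$, \quad $(x^-,x,t)\leftarrow(z,z,T)$
\ELSIF{$t^+\ge3$}
\STATE $(x^-,x,t)\leftarrow(x,x^+,t^+)$
\ELSE
\STATE Report $x^+$ and $r=\CG+\nabla f(x^+)-\nabla f(y)\in\partial F(x^+)$.
\STATE If $\lambda T^2\|\CG\|^2\le200\,(F(z)-F(x^+))$ (\emph{success}), set $z\leftarrow x^+$ and $T\leftarrow2T$.
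\STATE Otherwise (\emph{failure}), halve $T$ if $T>4$, or else halve $\lambda$.
\STATE $(x^-,x,t)\leftarrow(z,z,T)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Comparison with AdaPGNC.} Like AdaPGNC, both algorithms use one gradient and one proximal step per iteration. Algorithm~\ref{alg:brake} also uses two values of $f$ per iteration, and one more gradient and one value of $h$ per cycle. AdaPGNC lets the lower curvature restrict the step size, whereas here its main role is to restrict the momentum. Algorithm~\ref{alg:brake} does no search within an iteration, but it restarts and it discards failed cycles.

\section{Convergence analysis}\label{sec:analysis}

We first derive two inequalities that hold for any momentum schedule, and then apply them to the two algorithms.

\subsection{Preliminaries}

Consider \eqref{apg} with a fixed $\lambda$ and $\beta_k\in[0,1]$, and suppose that every pair $(y,x^+)=(y_k,x_{k+1})$ satisfies \eqref{test}. Replacing $(f,h)$ by $(\lambda f,\lambda h)$ leaves the iterates unchanged and makes the step size $1$. We use this normalization, in which the lower curvature is $\ell:=\lambda l$, and write
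\[
F_k:=\lambda F(x_k),\qquad v_k:=x_k-x_{k-1},\qquad G_k:=\lambda\CG_k=\beta_kv_k-v_{k+1}.
\]
Define the affine functions $c_k(u):=F_{k+1}-\frac14\|G_k\|^2+\la G_k,u-x_{k+1}\ra$. The first lemma is standard; compare \cite{BT,WCP}.

\begin{lemma}[energy inequality]\label{lem:energy}
For all $u\in\BR^n$ and $k\ge0$,
\begin{align}
\lambda F(u)&\ge c_k(u)-\frac\ell2\|u-y_k\|^2,\label{cut}\\
F_{k+1}+\frac12\|v_{k+1}\|^2+\frac14\|G_k\|^2&\le F_k+\frac{1+\ell}2\beta_k^2\|v_k\|^2.\label{energy}
\end{align}
\end{lemma}

\begin{proof}
We have $G_k-\lambda\nabla f(y_k)\in\lambda\partial h(x_{k+1})$. Add the corresponding subgradient inequality to $\lambda$ times the lower bound in \eqref{curv} at $y_k$, and use \eqref{test}. This gives \eqref{cut}. The choice $u=x_k$ yields
\begin{align}\label{onestep}
F_{k+1}-F_k\le\frac14\|G_k\|^2+\la G_k,v_{k+1}\ra+\frac\ell2\beta_k^2\|v_k\|^2.
\end{align}
Since $2\la G_k,v_{k+1}\ra=\beta_k^2\|v_k\|^2-\|v_{k+1}\|^2-\|G_k\|^2$, this is \eqref{energy}.
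\end{proof}

On its own, \eqref{energy} bounds $\sum_k\|\CG_k\|^2$ only by $\CO(L\Delta)$. To improve on this, we view the momentum as the slope of an aggregate affine model, a device from bundle methods \cite{Kiw}. Fix $t_0\ge1$ and a constant function $\psi_0$, and set
\[
t_{k+1}:=1+\beta_kt_k,\qquad\psi_{k+1}:=\Big(1-\frac1{t_{k+1}}\Big)\psi_k+\frac{c_k}{t_{k+1}}.
\]
The slope $s_k$ of $\psi_k$ satisfies $s_0=0$ and $t_{k+1}s_{k+1}=\beta_kt_ks_k+G_k$. Hence $v_k=-t_ks_k$ for all $k$. Our Lyapunov function is
\begin{align}\label{lyap}
V_k:=E_k+\frac12t_k(t_k-2)\|s_k\|^2,\qquad\text{where }E_k:=F_k-\psi_k(x_k).
\end{align}
Without convexity, $E_k$ may be negative. To control it, let
\[
Q_k:=\sum_{i<k}\pi_{k,i}\|x_k-y_i\|^2,\qquad\pi_{k,i}:=\frac1{t_{i+1}}\prod_{j=i+2}^k\Big(1-\frac1{t_j}\Big).
\]
Here $\pi_{k,i}$ is the weight of $c_i$ in $\psi_k$, which is a convex combination of $\psi_0,c_0,\dots,c_{k-1}$.

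\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
For all $k\ge0$,
\begin{align}\label{key}
V_{k+1}+\frac14\|G_k\|^2\le\Big(1-\frac1{t_{k+1}}\Big)E_k+\frac12(t_{k+1}-1)^2\|s_k\|^2+\frac\ell2\|v_k\|^2.
\end{align}
Moreover, $E_k\ge-\frac\ell2Q_k$ whenever $\psi_0\le F_k$.
\end{lemma}

\begin{proof}
Write $t=t_{k+1}$. By the definition of $\psi_{k+1}$ and then by \eqref{onestep},
\begin{align*}
E_{k+1}&=\Big(1-\frac1t\Big)\big(E_k+F_{k+1}-F_k-\la s_k,v_{k+1}\ra\big)+\frac1{4t}\|G_k\|^2\\
&\le\Big(1-\frac1t\Big)\big(E_k+\la G_k-s_k,v_{k+1}\ra\big)+\frac14\|G_k\|^2+\frac\ell2\|v_k\|^2.
\end{align*}
Since $G_k=ts_{k+1}-(t-1)s_k$ and $v_{k+1}=-ts_{k+1}$,
\begin{align*}
\Big(1-\frac1t\Big)\la G_k-s_k,v_{k+1}\ra&=t(t-1)\la s_k-s_{k+1},s_{k+1}\ra\\
&=\frac12(t-1)^2\|s_k\|^2-\frac12t(t-2)\|s_{k+1}\|^2-\frac12\|G_k\|^2.
\end{align*}
This proves \eqref{key}. For the last claim, average $F_k\ge\psi_0$ and the inequalities \eqref{cut} for $c_0,\dots,c_{k-1}$ at $u=x_k$.
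\end{proof}

\subsection{Convergence analysis for steady momentum}

\begin{theorem}\label{thm:steady}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:steady} satisfies
\begin{align}\label{tail}
\sum_{k=K}^\infty\|\CG_k\|^2\le416\,L\Delta\max\big\{(K+1)^{-1/2},(l/L)^{1/3}\big\},\qquad\forall K\ge0.
\end{align}
Consequently, for every $\eps>0$ it generates an $\eps$-stationary point within $\CO(1+\mathcal N)$ iterations, where $\mathcal N$ is given by \eqref{rate} and the implied constant is absolute.
\end{theorem}

\begin{proof}
Put $D:=\lambda\Delta$ and $\bar\gamma:=(l/L)^{1/3}$, so that $\ell=\bar\gamma^3/2$ and $\bar\gamma\le\gamma_k\le1$. Take $t_0=1$ and $\psi_0=\lambda F_*$. Since $(1+\ell)\beta_k^2\le1-\gamma_k$, summing \eqref{energy} gives
\begin{align}\label{sums}
\sum_{k\ge0}\gamma_k\|v_k\|^2\le2D,\qquad\sum_{k\ge0}\|G_k\|^2\le4D.
\end{align}

\emph{Step 1: the size of $t_k$.} The numbers $\delta_k:=1/\gamma_k-t_k$ satisfy $\delta_0=0$ and
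\[
\delta_{k+1}=(1-\gamma_k)\delta_k+\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big),\qquad0\le\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\sqrt{k+2}-\sqrt{k+1}\le\frac{\gamma_k}2.
\]
By induction, $0\le\delta_k\le1/2$. Since $t_{k+1}-t_k=\gamma_k\delta_k$, we obtain $1/(2\gamma_k)\le t_k\le t_{k+1}\le1/\gamma_k$ and
\[
(t_{k+1}-1)^2-t_k(t_k-2)=1+(t_{k+1}-t_k)(t_{k+1}+t_k-2)\le2.
\]
Also $\|s_k\|^2\le4\gamma_k^2\|v_k\|^2$ and $\ell\le\gamma_k^2$. Lemma~\ref{lem:lyap} therefore gives
\begin{align}\label{steadykey}
V_{k+1}+\frac14\|G_k\|^2+\gamma_k[E_k]_+\le V_k+5\gamma_k^2\|v_k\|^2+\frac{\ell Q_k}{2t_{k+1}}.
\end{align}

\emph{Step 2: the cost of nonconvexity.} With $t=t_{k+1}$, Young's inequality gives $\|x_{k+1}-y_i\|^2\le(1-\frac1{2t})^{-1}\|x_k-y_i\|^2+2t\|v_{k+1}\|^2$. Since $1-\frac1t\le(1-\frac1{2t})^2$,
\[
Q_{k+1}\le\Big(1-\frac1{2t_{k+1}}\Big)Q_k+2t_{k+1}\|v_{k+1}\|^2+\|G_k\|^2.
\]
We sum this inequality and multiply by $\ell$. Using $Q_0=0$, $2\ell t_k\le\bar\gamma\gamma_k$, $\ell\le\bar\gamma/2$ and \eqref{sums}, we get
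\begin{align}\label{Qsum}
\ell Q_N+\sum_{k<N}\frac{\ell Q_k}{2t_{k+1}}\le4\bar\gamma D,\qquad\forall N\ge1.
\end{align}

\emph{Step 3: summation.} We have $V_N\ge-\frac\ell2Q_N-\frac12\|s_N\|^2$, and $s_N\to0$ by \eqref{sums}. Sum \eqref{steadykey} over $m\le k<N$, apply \eqref{sums} and \eqref{Qsum}, and let $N\to\infty$. This gives
\begin{align}\label{fromm}
\sum_{k\ge m}\Big(\frac14\|G_k\|^2+\gamma_k[E_k]_+\Big)\le V_m+14\gamma_mD,\qquad\forall m\ge0.
\end{align}
Since $V_0\le D$, the case $m=0$ yields $\sum_k\gamma_k[E_k]_+\le15D$. As $V_k\le[E_k]_++\frac12\|v_k\|^2$, it follows that $\sum_k\gamma_k[V_k]_+\le16D$. There are at least $(K+1)/2$ indices $m$ with $\lfloor K/2\rfloor\le m\le K$, so one of them satisfies
\[
V_m\le\frac{32D}{(K+1)\gamma_K}\le32\gamma_KD.
\]
For this index, $\gamma_m\le\sqrt2\gamma_K$, and \eqref{fromm} gives $\sum_{k\ge K}\|G_k\|^2\le208\gamma_KD$. Dividing by $\lambda^2$ proves \eqref{tail}. Finally, $\min_{K\le k<2K}\|\CG_k\|^2\le416L\Delta\gamma_K/K$ for $K\ge1$, and \eqref{residual} gives the complexity bound.
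\end{proof}

\subsection{Convergence analysis for braking momentum}

We start with a single cycle of Algorithm~\ref{alg:brake}, whose iterates we number from $x_0=z$.

\begin{lemma}[one cycle]\label{lem:cycle}
A cycle of amplitude $T$ has at most $2T$ iterations. If it reaches Line 10 and $\lambda lT^2\le1/16$, then it is a success.
\end{lemma}

\begin{proof}
The cycle is iteration \eqref{apg} with $t_0=T$, $\beta_k=(t_{k+1}-1)/t_k$ and
\begin{align}\label{trec}
t_{k+1}(t_{k+1}-1)=t_k(t_k-2).
\end{align}
For $t_k\ge3$, this implies $t_k-1\le t_{k+1}\le t_k-\frac12$. The first index $N$ with $t_N<3$ thus satisfies $N\le2T$ and $t_N\ge2$.

Suppose that the cycle reaches Line 10, so that \eqref{test} holds throughout, and that $\ell T^2\le1/16$. Put $D:=F_0-F_N$ and $\psi_0=F_N$, so that $V_0=D$. Since $\beta_k\le1-1/t_k$ and $\ell\le1/t_k$, we have $(1+\ell)\beta_k^2\le1-1/t_k$. Summing \eqref{energy} gives
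\begin{align}\label{sums2}
\sum_{k\le N}\frac{\|v_k\|^2}{t_k}\le2D,\qquad\sum_{k<N}\|G_k\|^2\le4D.
\end{align}
Let $P_k:=\prod_{j=k+1}^N(1-1/t_j)$. By \eqref{trec},
\[
1-\frac1{t_{j+1}}=\frac{(t_{j+1}-1)^2}{(t_j-1)^2}\Big(1-\frac1{(t_j-1)^2}\Big)^{-1}.
\]
For $j<N$ we have $t_j-1\ge(N-j+3)/2$, and $\prod_{m\ge4}(1-4/m^2)=3/10$. Hence $P_k\le\frac{40}3(t_k-1)^{-2}\le30/t_k^2$ for $k<N$. The bound $P_k\le30/t_k^2$ also holds for $k=N$.

Again by \eqref{trec}, inequality \eqref{key} reads $V_{k+1}+\frac14\|G_k\|^2\le(1-1/t_{k+1})V_k+\frac\ell2\|v_k\|^2$. We unroll it and use $P_{k+1}\le2P_k\le20/t_k$, \eqref{sums2} and $V_N\ge E_N\ge-\frac\ell2Q_N$. The result is
\[
\frac14\|G_{N-1}\|^2\le\frac{30D}{T^2}+20\ell D+\frac\ell2Q_N.
\]
To bound $Q_N$, write $x_N-y_i=\sum_{j=i+2}^Nv_j-G_i$. The sum has at most $2t_{i+1}$ terms, and $\pi_{N,i}=P_{i+1}/t_{i+1}$. Moreover, $\sum_{m<j}t_m^{-2}\le\sum_{p\ge1}(t_j+p/2)^{-2}\le2/t_j$. By the Cauchy--Schwarz inequality and \eqref{sums2},
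\[
Q_N\le2\sum_{i<N}\|G_i\|^2+120\sum_{j\le N}\|v_j\|^2\sum_{m<j}t_m^{-2}\le488D.
\]
Therefore $T^2\|G_{N-1}\|^2\le(120+1056\ell T^2)D\le200D$, which is the test in Line 11.
\end{proof}

\begin{theorem}\label{thm:brake}
Let Assumption~\ref{ass} hold and put $\hat L:=\max\{L,1/\lambda_0\}$. For every $\eps>0$, Algorithm~\ref{alg:brake} reports a point $x^+$ and a vector $r\in\partial F(x^+)$ with $\|r\|\le\eps$ within
\[
\CO\bigg(\frac{\sqrt{\hat Ll}\,\Delta}{\eps^2}+\frac{\sqrt{\hat L\Delta}}{\eps}+1+\log(\lambda_0\hat L)\bigg)
\]
iterations, where the implied constant is absolute.
\end{theorem}

\begin{proof}
If $\lambda\le1/(256L)$, the condition in Line 5 is never met, and a cycle with $T=4$ succeeds by Lemma~\ref{lem:cycle}. Hence $\lambda\ge1/(512\hat L)$ at all times.

Stop the run at the first report with $\|r\|\le\eps$. Every earlier report has $\|\CG\|\ge\|r\|/2>\eps/2$. Fix a value of $\lambda$, and let $\mathcal S$ list the amplitudes of the successful cycles that use this value and precede the stopping cycle. Since $F(z)$ never increases, Line 11 gives
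\[
\sum_{T\in\mathcal S}T^2\le S:=\frac{800\Delta}{\lambda\eps^2}.
\]
While $\lambda$ is in use, the amplitude starts at $4$, doubles after a success and halves after a failure. Each cycle of amplitude $T>4$ that is not counted in $\mathcal S$ can therefore be matched with a distinct earlier success of amplitude $T/2$. An uncounted cycle of amplitude $4$ is the last one for this $\lambda$. So at most $8+6\sum_{T\in\mathcal S}T$ iterations use $\lambda$.

Let $T_*:=1/(4\sqrt{\lambda l})$. No cycle of amplitude at most $T_*$ is a failure, so each $T\le T_*/2$ occurs at most once in $\mathcal S$. These amplitudes are powers of two bounded by $\sqrt S$, and they sum to at most $2\sqrt S$. The others sum to at most $2S/T_*$. The number of iterations that use $\lambda$ is thus $\CO\big(1+\lambda^{-1/2}(\sqrt\Delta/\eps+\sqrt l\,\Delta/\eps^2)\big)$. Summing over $\lambda=2^{-i}\lambda_0\ge1/(512\hat L)$ finishes the proof.
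\end{proof}

\begin{remark}
Any finite secant estimate $\lambda_0=\|u-x_0\|/\|\nabla f(u)-\nabla f(x_0)\|$ is at least $1/L$. It gives $\hat L=L$ without knowledge of $L$.
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

From now on $h\equiv0$. A \emph{linear-span method} starts at $y_0=0$ and evaluates $f$ and $\nabla f$ at the points
\begin{align}\label{span}
y_{k+1}=y_k-\sum_{j=0}^k\omega_{k,j}\nabla f(y_{k-j}).
\end{align}
The real weights $\omega_{k,j}$ are deterministic functions of the problem parameters and of the values and gradients at $y_0,\dots,y_k$. This model allows line-searches, inner loops and restarts.

\begin{definition}\label{def:steady}
Let $A\ge1$. A linear-span method is \emph{$A$-steady} if, on every $f$ satisfying \eqref{curv},
\[
0\le\omega_{k,j}\le A\,\omega_{m,j}\qquad\text{whenever }0\le j\le k\le m.
\]
It is \emph{time-invariant} if $\omega_{k,j}=\omega_j$ for a real sequence $\{\omega_j\}$ that depends only on $L$ and $l$.
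\end{definition}

For \eqref{apg} with step sizes $\lambda_k>0$, the weights are $\omega_{k,j}=\lambda_{k-j}(\mathbf 1_{j=0}+\beta_{k+1}\beta_k\cdots\beta_{k-j+1})$. This method is $A$-steady if $\beta_k\ge0$ is nondecreasing and $\lambda_m\ge\lambda_k/A$ for $m\ge k$, however these numbers are chosen. The same is true of the heavy-ball method. In particular, Algorithm~\ref{alg:steady} is $1$-steady, and AdaPGNC is $A$-steady with $A$ the ratio of the step size bounds in \cite[Prop.~1]{YMYZ}. A momentum restart sets positive weights to zero, so it violates the definition for every $A$.

\subsection{Preliminaries}

The next lemma turns large gradients at the query points into large gradients on their whole span. Its proof follows the approach of smooth convex interpolation \cite{THG}. For a related use of interpolation in lower bounds for stochastic gradient descent, see \cite{DS}.

\begin{lemma}[hiding the stationary points]\label{lem:hide}
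Let $f:\BR^n\to\BR$ be bounded below and have curvature in $[-\mu,1]$, where $0\le\mu\le1/8$. There is a function $\tilde f:\BR^{n+1}\to\BR$ with curvature in $[-4\mu,4]$ and $\inf\tilde f\ge\inf f-1/8$ such that
\[
\tilde f(x,0)=f(x),\qquad\nabla\tilde f(x,0)=\big(\nabla f(x),\,[1-\|\nabla f(x)\|]_+\big),\qquad\forall x\in\BR^n.
\]
In particular, $\|\nabla\tilde f(x,0)\|\ge1/\sqrt2$ for all $x$.
\end{lemma}

\begin{proof}
Let $p_x$ be the required gradient, $z_x:=(x,0)-p_x/4$ and $b_x:=f(x)-\|p_x\|^2/8$. Since $f(x)-\frac12\|\nabla f(x)\|^2\ge\inf f$, we have $b_x\ge\inf f-1/8$.

Fix $x,y$, and put $g:=\nabla f(y)-\nabla f(x)$ and $B:=f(y)-f(x)-\la\nabla f(x),y-x\ra$. The function $f+\frac\mu2\|\cdot\|^2$ is convex and $(1+\mu)$-smooth, so \cite[Thm.~2.1.5]{Nes18} gives $B+\frac\mu2\|y-x\|^2\ge\|g+\mu(y-x)\|^2/(2+2\mu)$. Rearranging, and using $\|y-x-g\|^2\le2\|z_y-z_x\|^2+\frac98\|g\|^2$, we get
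\[
B\ge\frac12\|g\|^2-\frac\mu2\|y-x-g\|^2\ge\frac14\|g\|^2-\mu\|z_y-z_x\|^2.
\]
Since $\|p_y-p_x\|^2\le2\|g\|^2$, it follows that
\begin{align}\label{interp}
b_y-b_x-\la p_x,z_y-z_x\ra=B-\frac18\|p_y-p_x\|^2\ge-\mu\|z_y-z_x\|^2.
\end{align}
Define
\[
P(z):=\max\Big\{\inf f-\tfrac18,\ \sup_x\big(b_x+\la p_x,z-z_x\ra-\mu\|z-z_x\|^2\big)\Big\},\quad\tilde f(w):=\inf_z\big\{P(z)+2\|z-w\|^2\big\}.
\]
Then $P(z_x)=b_x$ by \eqref{interp}, the function $P+\mu\|\cdot\|^2$ is convex, and $\tilde f$ is finite with $\tilde f\ge\inf f-1/8$.

The function $\tilde f-2\|\cdot\|^2$ is an infimum of affine functions, hence concave. The function $\tilde f+2\mu\|\cdot\|^2$ is convex by partial minimization, because the quadratic form $2\|z-w\|^2+2\mu\|w\|^2-\mu\|z\|^2$ is nonnegative. So $\tilde f$ is differentiable with curvature in $[-4\mu,4]$.

For $w=(x,0)$ we have $P(z)+2\|z-w\|^2\ge f(x)+(2-\mu)\|z-z_x\|^2$, with equality at $z=z_x$. Thus $\tilde f(x,0)=f(x)$. The quadratic $b_x+2\|z_x-\cdot\|^2$ touches $\tilde f$ from above at $(x,0)$, so the gradient there is $p_x$.
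\end{proof}

In the next two subsections we work in the units given by the substitution
\begin{align}\label{scale}
\hat f(x)=\frac{16\eps^2}L\,\tilde f\Big(\frac{Lx}{8\eps}\Big).
\end{align}
It multiplies gradients by $2\eps$ and curvatures by $L/4$. A method for $\hat f$ induces a method for $\tilde f$ whose weights are multiplied by $L/4$, which preserves both properties in Definition~\ref{def:steady}.

Suppose that $f$ has curvature in $[-\mu,1]$ with $\mu\le l/(8L)$. Run the induced method on $f$, viewed as a function on $\BR^{n+1}$ that ignores the last coordinate, and suppose that
\begin{align}\label{goal}
\|\nabla f(y_k)\|\ge1\quad(0\le k\le K),\qquad\frac{16\eps^2}L\Big(f(0)-\inf f+\frac18\Big)\le\Delta.
\end{align}
Then the function $\tilde f$ of Lemma~\ref{lem:hide} returns the same values and gradients at $y_0,\dots,y_K$. Hence $\hat f$ satisfies \eqref{curv}, has gap at most $\Delta$, and has gradient norm at least $\sqrt2\eps$ on the span of the first $K+1$ gradients. It therefore suffices to establish \eqref{goal}.

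\subsection{Steady methods}

\begin{theorem}\label{thm:lower}
Let $0\le l\le L$ and $L,\Delta,\eps>0$. Consider an $A$-steady method, and let $K\ge1$ be an integer with
\begin{align}\label{Kcond}
K\le\max\bigg\{\Big(\frac{L\Delta}{512A\eps^2}\Big)^{2/3},\ \frac{L^{2/3}l^{1/3}\Delta}{512A\eps^2}\bigg\}.
\end{align}
There is a function $f:\BR^{K+2}\to\BR$ satisfying \eqref{curv} and $f(0)-\inf f\le\Delta$ such that the linear span of $\nabla f(y_0),\dots,\nabla f(y_K)$ contains no $\eps$-stationary point.
\end{theorem}

\begin{proof}
If $\sqrt K\le(L/l)^{1/3}$, set $\mu=0$ and $\tau=\sqrt K$. Otherwise, set $\mu=l/(8L)$ and $\tau=\mu^{-1/3}\ge2$. In both cases \eqref{Kcond} gives $256AK\tau\eps^2/L\le\Delta$. We start from a concave quadratic and, at each iteration, add a wall in a new direction, placed where the previous query stood.

\emph{Step 1: the construction.} Given the weights that the method has chosen so far, define scalars by
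\begin{align}\label{scalar}
u_0=0,\qquad w_k=1+\mu u_k,\qquad d_{k+1}=\sum_{j=0}^k\omega_{k,j}w_{k-j},\qquad u_{k+1}=u_k+d_{k+1}.
\end{align}
As the weights are nonnegative, $u_k$ and $w_k$ are nondecreasing. Steadiness then gives $d_k\le Ad_m$ for $k\le m$. Put $\bar d_0:=0$ and $\bar d_k:=\max_{1\le i\le k}d_i/A$. This sequence is nondecreasing, and $\bar d_k\le d_k\le A\bar d_k$ for $k\ge1$. For $0\le k\le K$ define
\begin{align}\label{mass}
m_k:=\frac{16}{(w_k+\bar d_k/\tau)^2}\quad\text{if }\mu>0,\qquad\qquad m_k:=\frac{4(2K-k)}{\max\{\bar d_k,2\tau\}^2}\quad\text{if }\mu=0,
\end{align}
and let $m_{K+1}:=0$. This sequence is nonincreasing, with $m_0\in\{2,16\}$. Put $\alpha_k:=\sqrt{m_{k-1}-m_k}$.

Fix $a\in\BR^{K+1}$ with $\|a\|^2=m_0$. We choose orthonormal vectors $e_1,\dots,e_{K+1}$ with $\la a,e_i\ra=\alpha_i$, one at a time, and set
\[
f_k(x):=-\la a,x\ra-\frac\mu2\|x\|^2+\frac12\sum_{i=1}^k\big[\,|\la e_i,x\ra|-\alpha_iu_{i-1}\big]_+^2.
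\]
Each $f_k$ has curvature in $[-\mu,1]$.

Suppose that $e_1,\dots,e_k$ have been chosen, where $0\le k\le K$, and run the method on $f_k$ up to $y_{k+1}$. This determines $u_0,\dots,u_{k+1}$ and $\alpha_{k+1}$. Let $\Pi_k$ be the projection onto $\{e_1,\dots,e_k\}^\perp$. Then $\|\Pi_ka\|^2=m_k$ and $\Pi_k\nabla f_k(y)=-\Pi_ka-\mu\Pi_ky$. Comparing \eqref{span} with \eqref{scalar}, we get
\begin{align}\label{proj}
\Pi_ky_i=u_i\Pi_ka,\qquad0\le i\le k+1.
\end{align}
Choose a unit vector $e_{k+1}$ in the range of $\Pi_k$ with $\la a,e_{k+1}\ra=\alpha_{k+1}$. For $k<K$ this is possible because the range has dimension at least two and $\alpha_{k+1}^2\le m_k$. For $k=K$, take $\Pi_Ka/\sqrt{m_K}$.

By \eqref{proj}, $0\le\la e_{k+1},y_i\ra\le\alpha_{k+1}u_k$ for $i\le k$. The new term of $f_{k+1}$ and its gradient therefore vanish at $y_0,\dots,y_k$. So the run on $f_{k+1}$ agrees with the run on $f_k$ up to $y_{k+1}$, and the construction is consistent. Let $f:=f_{K+1}$.

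\emph{Step 2: the gradients are large.} We have $\|\nabla f(y_0)\|^2=m_0\ge1$. For $1\le k\le K$, \eqref{proj} gives $\Pi_k\nabla f(y_k)=-w_k\Pi_ka$ and $\la e_k,\nabla f(y_k)\ra=\alpha_k(d_k-w_k)$. Hence
\begin{align}\label{gradlb}
\|\nabla f(y_k)\|^2\ge m_kw_k^2+(m_{k-1}-m_k)(d_k-w_k)^2.
\end{align}
Let $\mu>0$. If $\bar d_k\le\tau w_k$, the first term is at least $4$. Otherwise $w_k\le d_k/2$, and $\zeta_k:=w_k+\bar d_k/\tau$ is at most $2d_k/\tau$. Since $\zeta_k-\zeta_{k-1}\ge\mu d_k$, the convexity of $\zeta\mapsto\zeta^{-2}$ gives
\begin{align}\label{decrement}
m_{k-1}-m_k\ge\frac{32(\zeta_k-\zeta_{k-1})}{\zeta_k^3}\ge\frac{32\mu\tau^3}{8d_k^2}=\frac4{d_k^2},
\end{align}
so the second term is at least $1$.

Let $\mu=0$, so that $w_k=1$. If $\bar d_k\le2\tau$, then $m_k\ge1$. Otherwise $m_{k-1}-m_k\ge4/\bar d_k^2$ and $d_k-1\ge\bar d_k/2$. In all cases $\|\nabla f(y_k)\|\ge1$.

\emph{Step 3: the gap is small.} Let $\Phi(u):=u+\mu u^2/2$, so that $w_k=\Phi'(u_k)$ and $w_k^2=1+2\mu\Phi(u_k)$. The function $f$ is separable in the basis $\{e_i\}$, and its $i$-th summand has minimum
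\[
-\alpha_i^2\Big(\Phi(u_{i-1})+\frac{w_{i-1}^2}{2(1-\mu)}\Big)=-\frac{\alpha_i^2}{1-\mu}\Big(\Phi(u_{i-1})+\frac12\Big).
\]
Summation by parts and the inequality $\Phi(u_k)-\Phi(u_{k-1})\le w_kd_k$ give
\begin{align}\label{gap}
f(0)-\inf f\le\frac87\Big(\frac{m_0}2+\sum_{k=1}^Km_kw_kd_k\Big).
\end{align}
We claim that $m_kw_kd_k\le4A\tau$. For $\mu>0$, this follows from $d_k\le A\bar d_k$ and $\zeta_k^2\ge4w_k\bar d_k/\tau$. For $\mu=0$, we have $m_kd_k\le8KA/(2\tau)=4A\tau$. Hence $f(0)-\inf f+\frac18\le\frac87(8+4AK\tau)+\frac18\le16AK\tau$, and \eqref{goal} holds.
\end{proof}

\begin{remark}
Theorems~\ref{thm:steady} and~\ref{thm:lower} show that, for fixed $A$, the best complexity of an $A$-steady method is $\Theta(\mathcal N)$, uniformly over $0\le l\le L$ and $L\Delta/\eps^2\ge512A$. For $l>0$, a method with nonnegative weights can have complexity $\CO(\sqrt{Ll}\,\Delta/\eps^2)$ for small $\eps$ only if, on some function, it reduces a weight by a factor $\Omega((L/l)^{1/6})$.
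\end{remark}

\subsection{Time-invariant methods}

Single-loop methods with a moving proximal center, or with several coupled buffers, may have negative weights. The next theorem allows these.

\begin{theorem}\label{thm:lti}
Let $0<l\le L$ and $\Delta>0$, and consider a time-invariant method with $\sum_j|\omega_j|<\infty$. For all sufficiently small $\eps>0$, the conclusion of Theorem~\ref{thm:lower} holds, in dimension at most $K+2$, with $K=\lfloor L^{2/3}l^{1/3}\Delta/(1024\eps^2)\rfloor$.
\end{theorem}

\begin{proof}
Set $\mu=l/(8L)$ and $\tau=\mu^{-1/3}$. In the units \eqref{scale} the weights still do not depend on $\eps$. It suffices to find, for all large $K$, a function with curvature in $[-\mu,1]$ that satisfies the first part of \eqref{goal} and has gap at most $19K\tau+o(K)$. Indeed, $16\cdot19K\tau\eps^2/L\le\frac{608}{1024}\Delta$. Let $\eta_k:=\sum_{j\le k}\omega_j$ and $\eta:=\lim_k\eta_k$.

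On the linear function $u\mapsto-u$ the iterates are $u_k^\circ=\sum_{i<k}\eta_i$. If $\eta\le0$, then $b:=\max_{k\le K}u^\circ_k=o(K)$, and $f(u)=-u+\frac12[u-b]_+^2$ has the required properties.

Let $\eta>0$. Choose $k_0$ such that $u_{k_0}^\circ=\max_{k\le k_0}u_k^\circ$ and $\eta_k\ge\eta/2$ for $k\ge k_0$. By the intermediate value theorem there is $\rho>1$ with $\mu\sum_j\omega_j\rho^{-j}=2(\rho-1)$. For $\sigma>0$, define
\[
w_k:=1+\sigma\big(\rho^{[k-k_0]_+}-1\big),\qquad d_{k+1}:=\sum_{j\le k}\omega_jw_{k-j},\qquad u_k:=\sum_{1\le i\le k}d_i.
\]
Then $d_{k+1}=\eta_k+\sigma r_k$, where $r_k$ does not depend on $\sigma$. By dominated convergence, $\mu r_k\rho^{k_0-k}\to2(\rho-1)$. Therefore
\[
\mu d_{k+1}\ge\sigma(\rho-1)\rho^{k-k_0}=w_{k+1}-w_k>0
\]
for all $k$ beyond an index that does not depend on $\sigma$. Fix $\sigma$ so small that this also holds for the remaining $k\ge k_0$.

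Define $\Phi$ by $\Phi(0)=0$, $\Phi'=1$ on $(-\infty,u_{k_0}]$, and linear interpolation of $\Phi'(u_k)=w_k$ for $k\ge k_0$. Then $\Phi'$ is nondecreasing and $\mu$-Lipschitz, $\Phi'(u_k)=w_k$ for all $k$, and $\Phi'(u)^2\le1+2\mu\Phi(u)$ for $u\ge0$. Since $d_{k+1}/d_k\to\rho$ and $(w_k-w_{k-1})/d_k\to\mu/2$, there is $k_1>k_0$ such that $d_k\ge d_{k-1}$ and $w_k-w_{k-1}\ge\mu d_k/4$ for $k>k_1$.

For $K>k_1$, let $m_k:=64$ for $k\le k_1$, $m_k:=64/(w_k+d_k/\tau)^2$ for $k_1<k\le K$, and $m_{K+1}:=0$. With $\alpha_i:=\sqrt{m_{i-1}-m_i}$, define
\[
f(x):=\sum_{i=k_1+1}^{K+1}\alpha_i^2\Big(-\Phi(x^{(i)}/\alpha_i)+\frac12\big[x^{(i)}/\alpha_i-u_{i-1}\big]_+^2\Big),
\]
where the $x^{(i)}$ are the coordinates of $x$. This function has curvature in $[-\mu,1]$. The method acts on each coordinate separately, so $y_k^{(i)}=\alpha_iu_k$ for $k\le i$. Hence \eqref{gradlb} holds. The $i$-th summand is at least $-\alpha_i^2(\Phi(u_{i-1})+\frac12)/(1-\mu)$, so \eqref{gap} holds as well.

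For $k\le k_1$ we have $\|\nabla f(y_k)\|\ge8$. For $k>k_1$, Step 2 above applies with $\bar d_k=d_k$: in \eqref{decrement}, the extra factor $4$ in $m_k$ offsets the factor $1/4$ in $w_k-w_{k-1}\ge\mu d_k/4$. Finally, $m_kw_kd_k\le16\tau$ for $k>k_1$, so \eqref{gap} bounds the gap by $19K\tau$ plus a constant independent of $K$.
\end{proof}

\subsection{Sums of squared gradients for arbitrary linear-span methods}

The last theorem shows that the second term in \eqref{tail} is optimal with no restriction on the weights.

\begin{theorem}\label{thm:sum}
Let $0<l\le L$, $\Delta>0$ and $K\ge1$. For every linear-span method there is a function $f:\BR^{K+1}\to\BR$ satisfying \eqref{curv} and $f(0)-\inf f\le\Delta$ such that $\sum_{k\ge K}\|\nabla f(y_k)\|^2\ge L^{2/3}l^{1/3}\Delta/1536$.
\end{theorem}

\begin{proof}
Let $n=K+1$, $\tau=16(L/l)^{1/3}$ and $\mu=\tau^{-3}$. For $b\in[1,2]$ and $0<\xi\le\mu/4$, define
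\[
f_b(x):=\xi\Big(-x^{(1)}+2\sum_{i<n}\sqrt{1+(x^{(i)}-x^{(i+1)})^2}\Big)-\frac\mu2[x^{(n)}]_+^2+\frac12[x^{(n)}-b]_+^2.
\]
Its curvature lies in $[-\mu,2]$. The expression multiplying $\xi$ is at least $-x^{(n)}$, and the last two terms have minimum $-\mu b^2/(2-2\mu)$. We may therefore fix $\xi$ so small that $f_b(0)-\inf f_b\le3\mu$ for all $b\in[1,2]$. After the substitution $\frac L2R^2f_b(\cdot/R)$ with $\frac32LR^2\mu=\Delta$, it suffices to find $b$ for which
\begin{align}\label{sumgoal}
\sum_{k\ge K}\|\nabla f_b(y_k)\|^2\ge\frac{\mu^2\tau^2}{16}.
\end{align}

Run the method on $f_2$ and let $z_k:=y_k^{(n)}$. By induction, $y_k$ is supported on the first $k$ coordinates, so $z_k=0$ for $k\le K$. Whenever $z_k\le2$, the partial derivatives of $f_2$ at $y_k$ sum to at most $-\xi$. If this happens for all $k$, the series in \eqref{sumgoal} diverges for $b=2$. Otherwise, let $k_1$ be the first index with $z_{k_1}>2$, and let $J$ be the number of $k<k_1$ with $z_k>1$.

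At each of these $J$ points the last partial derivative has absolute value at least $\mu-2\xi\ge\mu/2$. If $J\ge\tau^2$, then \eqref{sumgoal} holds with $b=2$.

Suppose that $J<\tau^2$. The running maximum $b_k:=\max\{1,z_0,\dots,z_k\}$ rises from $1$ to above $2$ in at most $J+1\le2\tau^2$ jumps. Hence $z_k-b_{k-1}\ge1/(2\tau^2)$ for some $k$ with $K<k\le k_1$. Take $b=b_{k-1}\in[1,2]$. The runs on $f_b$ and $f_2$ agree up to $y_k$, and the last partial derivative of $f_b$ at $y_k$ is at least
\[
\frac{1-\mu}{2\tau^2}-2\mu-2\xi\ge\mu\Big(\frac{(1-\mu)\tau}2-\frac52\Big)\ge\frac{\mu\tau}4,
\]
because $\tau\ge16$. This proves \eqref{sumgoal}.
\end{proof}

\begin{remark}
Suppose that a linear-span method admits a nonnegative Lyapunov function that is $\CO(\Delta)$ at some fixed iteration and then decreases by $c\|\nabla f(y_k)\|^2$ at every query. Theorem~\ref{thm:sum} forces $1/c=\Omega(L^{2/3}l^{1/3})$. An argument of this form, such as the one in \cite{YMYZ}, therefore cannot yield the coefficient $\sqrt{Ll}$.
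\end{remark}

\section{Conclusions}\label{sec:concl}

Under upper and lower curvature bounds alone, the best coefficient of $\Delta/\eps^2$ for steady methods is $L^{2/3}l^{1/3}$. The ordinary accelerated proximal gradient iteration attains it with a cube-root momentum rule. Reaching $\sqrt{Ll}$ requires leaving both the steady and the absolutely summable time-invariant classes. It does not require nested loops, line-search within iterations, or knowledge of the curvatures, since cycles of decreasing momentum suffice. Our lower bounds concern deterministic linear-span methods in a dimension that grows with the number of iterations. It remains open whether the dependence on $A$ in Theorem~\ref{thm:lower} is sharp, and what the best complexity of steady methods is in a fixed dimension.

\end{document}
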